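# Lower Bounds for Work-Optimal Query Evaluation in Constant Time with Deterministic PRAMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keppeler, Schwentick and Spinrath showed that, if data values are small integers, every query of the semijoin algebra can be evaluated in constant time with linear work on an Arbitrary CRCW PRAM, in space $O(n^{1+\varepsilon})$ for any fixed $\varepsilon>0$. This article shows that deterministic algorithms can neither avoid the extra space nor make do with the Common write rule.

First, every constant-time algorithm with linear work that tests whether two binary relations intersect needs space $n^{1+\varepsilon}$, for some $\varepsilon>0$ depending on the algorithm. This holds even on a Priority PRAM with unbounded word size.

Second, on a Common PRAM with logarithmic word size and polynomial space, projecting a relation to two attributes in constant time, into a duplicate-free array of linear size, needs work $\Omega(n\log n/\log\log n)$. The same bound holds for element distinctness over the domain $\{1,\dots,2n\}$. It is optimal up to the factor $\log\log n$. The classical lower bounds for element distinctness on this machine need domains of at least doubly exponential size.

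## 1. Introduction

Every query of the relational algebra can be evaluated in constant time by a CRCW PRAM with polynomially many processors. Keppeler, Schwentick and Spinrath [KSS26] asked how few processors suffice. Most of their algorithms exceed the sequential running time by a small polynomial factor.

The exception is the semijoin algebra in the *dictionary setting*, where data values are integers of linear size. There they obtain linear work, which is optimal [KSS26, Theorem 6.2]. However, their algorithm uses two resources that a sequential algorithm does not need.

**Example 1.1.** Let $R$ and $S$ be binary relations with $n$ tuples each and values of size $O(n)$. Consider the Boolean query
$$q_\cap=\pi_\emptyset(R\ltimes S),$$
which asks whether they share a tuple. Sequentially, radix sort answers it in linear time and space. A PRAM can answer it in constant time with linear work by marking the tuples of $S$ in a table with $O(n^2)$ cells.

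To shrink the table, cut the second component of each tuple into $1/\varepsilon$ digits and use the first component as a preliminary name. In each round, every tuple writes its own index into the cell addressed by its name and its next digit. It then adopts the index found there as its new name. At the end, two tuples have the same name exactly if they are equal. This is essentially the algorithm of [KSS26, Lemma 4.4].

The example raises two questions.

- The table still has $n^{1+\varepsilon}$ cells. Could a well-chosen deterministic hashing scheme reduce the space to $O(n)$, or at least to $n^{1+o(1)}$?
- Processors write different values into the same cell. The Common PRAM forbids this, and the known simulation [CDHR88] costs a factor $\log n$ in work. Can the semijoin algebra be evaluated with linear work on a Common PRAM?

We answer both questions negatively. For the first, we show that $Ln$ processors that evaluate $q_\cap$ in $t$ steps need more than $n^{1+1/\Gamma}$ cells, where $\Gamma=(32000L)^{2^t}$ and $n\ge 2^{\Gamma^2}$. For the second, we show that almost all of the factor $\log n$ is needed for a single projection. Table 1 summarises the results. Both lower bounds allow non-uniform programs, precomputed tables and arbitrary local computation.

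**Table 1.** Bounds for deterministic constant-time algorithms in the dictionary setting. The second row assumes logarithmic word size, polynomial space and output arrays of linear size.

| Task | Write rule | Known upper bound | Lower bound |
|---|---|---|---|
| $q_\cap$ with linear work | Arbitrary, Priority | space $O(n^{1+\varepsilon})$, for every $\varepsilon>0$ | space $n^{1+\varepsilon}$, for some $\varepsilon>0$ (Theorem 3.1) |
| projection to two attributes; testing a key constraint | Common | work $O(n\log n)$ | work $\Omega(n\log n/\log\log n)$ (Theorem 4.2) |

The lower bounds for small data values in [KSS26, Theorem 5.1] are derived from compaction, and they concern algorithms whose output array has nearly the size of the result. Our bounds have no such requirement, and each already holds for a Boolean query.

**Outline.** Section 2 fixes the model and recalls some tools. Section 3 proves the space bound and extends it to the individual operators. Section 4 proves the work bound for Common PRAMs. The article ends with the gaps that remain.

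**Related work.** Element distinctness is the standard problem for separating write rules. For Common PRAMs with $n$ processors, Fich, Meyer auf der Heide, Ragde and Wigderson [FMRW85] proved a time bound of $\Omega(\log\log\log n)$. Ragde, Steiger, Szemerédi and Wigderson [RSSW88] improved it to $\Omega(\sqrt{\log n})$. Boppana [Bop89] gave the tight trade-off between time and processors, which yields $\Omega(n\log n)$ processors for constant time.

These proofs use Ramsey theory and need huge domains. Edmonds [Edm97] removed the Ramsey theory, but his domain is still doubly exponential in $n$. None of these results therefore applies to values that fit into a word. Theorem 4.2 is weaker than Boppana's bound, by a factor $\log\log n$ and in its dependence on the running time, but it holds for a domain of size $2n$. We know of no earlier version of Theorem 3.1 or Theorem 4.2 for domains of polynomial size.

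Our proofs build on several known ideas. Fixing inputs step by step, so that each processor and cell depends on few variables, is the method of [FMRW85] and of Chaudhuri [Cha96]. Grolmusz and Ragde [GR90] used sunflowers and Turán's theorem to separate write rules. Rossman [Ros08] used the low sensitivity of shallow circuits to control the effect of a small planted change. The new ingredients are the randomised blocking step of Lemma 3.2, which keeps the domains dense, and Lemma 4.3, which ties the number of unpredictable writes to the work per tuple.

Recent work shows that deterministic dynamic dictionaries cannot combine linear space with constant time per operation [Dic26]. That is a bound for a sequential online problem, whereas $q_\cap$ has a sequential algorithm with linear time and space. Randomised parallel hashing is possible in time $O(\log^* n)$ with linear work and space [GMV91].

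## 2. Preliminaries on CRCW PRAMs

In this section, we define the machines for which the lower bounds hold and collect some results from the literature. Logarithms have base 2, and $[n]=\{1,\dots,n\}$.

### 2.1. The Machine Model

For each input size $n$, a machine has $P$ numbered processors and $M$ memory cells, and it runs for $t$ steps. In each step, each processor either reads one cell or writes one cell. A read returns the content before the step. Cells outside the input have arbitrary initial contents that depend only on $n$.

The *state* of a processor consists of its number, the current step and all values it has read. Its next operation, the address and the value written are arbitrary functions of its state.

The *winner* at $(c,\tau)$ is the processor with the smallest number that writes to cell $c$ in step $\tau$, if there is one. On a *Priority* PRAM the cell receives the winner's value. A *Common* PRAM must additionally guarantee that, on every valid input, all processors writing to the same cell in the same step write the same value. An algorithm for the *Arbitrary* PRAM is correct under every resolution of conflicts, so lower bounds for Priority PRAMs apply to it.

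On states that no valid input reaches, we define the behaviour arbitrarily. Thus the machine has a run on invalid inputs too. As in [KSS26], for constant $t$ the work is $\Theta(P)$, and the space is $M$.

Relations are given as arrays without duplicate tuples, and results must be free of duplicates as well. An output array may have unused entries. If it has $O(P)$ entries, constantly many further steps copy each entry into a single cell with a fixed address. We therefore assume that each entry is one such *output cell*. A Boolean query has one output cell.

### 2.2. Combinatorial Tools

The *sensitivity* of a Boolean function $f$ at $z$ is the number of bits of $z$ whose flip changes $f(z)$. Circuits consist of alternating layers of unbounded fan-in AND and OR gates over literals.

**Proposition 2.1** (implied by [LMN93, NS94])**.** *Let $f$ have a circuit of depth $d$ and size $S$, and let $r\ge1$ be an integer. For uniformly random $z$, the sensitivity of $f$ at $z$ is at least $8\cdot10^dr^{d+1}$ with probability at most $2S\,2^{-r}$.*

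*Proof.* Leave each variable free with probability $10^{-d}r^{1-d}$ and fix the others according to $z$. By [LMN93, Lemma 2], the restricted function has real degree greater than $r$ with probability at most $S2^{-r}$. A Boolean function of degree at most $r$ has sensitivity at most $2r^2$ everywhere [NS94].

If the sensitivity of $f$ at $z$ is as large as stated, the number of free sensitive variables is binomial with mean at least $8r^2$. By Chebyshev's inequality, it exceeds $2r^2$ with probability at least $1/2$. ∎

A *sunflower* is a family of sets in which any two members have the same intersection, called the *kernel*.

**Proposition 2.2** ([ER60])**.** *Every family of more than $r!\,(m-1)^r$ sets of size $r$ contains a sunflower with $m$ members.*

We also use the following consequence of Turán's theorem. A directed graph with $m$ vertices and out-degree at most $f$ has an independent set of size at least $m/(2f+1)$.

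## 3. The Space of Work-Optimal Algorithms

In this section, we prove that linear work and constant time force polynomially more than linear space. There is no restriction on the word size.

**Theorem 3.1.** *Let $L,t\ge1$ be integers, $\Gamma=(32000L)^{2^t}$ and $n\ge2^{\Gamma^2}$. Suppose that a deterministic Priority PRAM with at most $Ln$ processors evaluates $q_\cap$ in $t$ steps, for all binary relations $R,S$ with $n$ tuples each and values in $[n+1]$. Then it has more than $n^{1+1/\Gamma}$ memory cells.*

The idea is as follows. If a processor writes to an address that varies widely with its tuple, then for lack of space many other tuples lead to the same cell. We place one of them in the input so that the write loses. Doing this for a small fraction of the cells leaves many tuples all of whose such writes lose. Two copies of one of these tuples cannot find each other.

### 3.1. Local Boxes

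Let $U=[n]^2$ be the set of *keys*. We describe inputs by $n$ variables $x_i\in U\times\{0,1\}$, whose second component is the *side*.

- If $x_i=(a,0)$, the $i$-th tuple of $R$ is $a$ and the $i$-th tuple of $S$ is $(i,n+1)$.
- If $x_i=(a,1)$, these two tuples are exchanged.

The input is valid if no two variables have the same value. The relations intersect if and only if two variables have the same key and different sides.

A *box* consists of a set $I$ of *live* variables, a *domain* $D_i\subseteq U$ for each $i\in I$, and a fixed value for every other variable. The keys of the fixed variables must be pairwise distinct and lie in no domain. The inputs of the box are all assignments with $x_i\in D_i\times\{0,1\}$ for $i\in I$.

A box is *$\tau$-local* if, on its inputs, each processor state and each cell content after step $\tau$ depends on at most one live variable. That variable, if it exists, *owns* the processor or cell. The box with $I=[n]$ and all $D_i=U$ is $0$-local.

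**Lemma 3.2.** *Let $P,M\ge n$. Suppose that there is a $(\tau-1)$-local box with at least $N>0$ live variables and domains of size at least $d$. Let $k\ge4P/N$ be an integer and*
$$\varphi=\frac{N}{64000\,k^2M}.$$
*If $\varphi^{2k^2}d\ge n$, then there is a $\tau$-local box with at least $N/(8000k)$ live variables and domains of size at least $\varphi^{2k^2}d$.*

*Proof.* Note that $k\ge4$. Set
$$\alpha=\frac1{1000k},\qquad\theta=\frac N{64M},\qquad\delta=\varphi^{k+2}.$$
Then $\varphi k/\theta=\alpha$ and $k^2\delta/\theta\le\alpha$. Ownership always refers to the situation after step $\tau-1$.

*Step 1: rigid and scattered accesses.* Let $I_0$ be the set of live variables that own at most $k/2$ processors. Then $|I_0|\ge N/2$.

An *access* of $i\in I_0$ is a pair $(p,s)$ of a processor $p$ owned by $i$ and a side $s$. Thus $i$ has at most $k$ accesses. For a key $a$, the *action* of $(p,s)$ is the operation (read or write) and the cell that $p$ uses in step $\tau$ if $x_i=(a,s)$.

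Call an access *rigid* if its action is the same for all keys of the domain. Call it *scattered* if it is not rigid and no action occurs for more than a $\delta$-fraction of the keys. While some access of $i$ is neither, restrict the domain to the keys with its most frequent action. That access becomes rigid, so this happens at most $k$ times. The resulting domain $E_i$ satisfies
$$|E_i|\ge\varphi^{k^2+2k}d\ge n/\varphi.\tag{1}$$

*Step 2: heads.* An *entry* of $i\in I_0$ for a cell $c$ is a triple $(p,s,a)$, where $a\in E_i$ and $(p,s)$ is a scattered access of $i$ that writes to $c$ for the key $a$. Its weight is $1/|E_i|$. The total weight of the entries is

- at most $k\delta$, for one variable and one cell;
- at most $k$, for one variable and all cells;
- at most $\varphi k$, for one key and all variables and cells, by (1).

Sort the entries for each cell by processor number. If their weight is at least $\theta$, the cell is *full*, and its *head* is the shortest initial segment of weight at least $\theta$. Otherwise the head consists of all its entries. By (1), each head has weight at most $2\theta$.

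A key $a\in E_i$ is *exposed* for $i$ if some entry of $i$ with key $a$ lies in a head. All heads together weigh at most $2\theta M=N/32$. Hence there is a set $I_1\subseteq I_0$ of at least $N/4$ variables for each of which at most $1/8$ of the keys are exposed.

*Step 3: the random choices.* We make the following choices independently.

- Each live variable $j$ is *chosen* with probability $\alpha$, and it receives a uniformly random side $s_j$.
- Each full cell is *marked* with probability $\varphi$.
- Each full cell draws a *candidate* from the entries in its head, with probability proportional to weight.

An entry of weight $w$ becomes a candidate with probability at most $w/\theta$. So a given variable supplies the candidate of some marked cell with probability at most $\varphi k/\theta=\alpha$.

A marked cell is *blocked* if the variable of its candidate is not chosen, and no other marked cell has a candidate with the same variable or the same key.

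A key $a\in E_i$ *survives* for $i$ if

1. it is not exposed for $i$;
2. all entries of $i$ with key $a$ belong to blocked cells; and
3. no access of $i$ uses, for the key $a$, a cell owned by a chosen variable other than $i$.

Rigid writes need one more condition. Let $(p,s)$ be a rigid write of $i$ to a cell $c$. List the rigid writes to $c$ that belong to other variables of $I_0$ and have processor numbers below $p$. Sort the list by processor number and keep only the first item of each variable. An item $(p',s')$ of a variable $j$ is *decisive* if $j$ is chosen or $s_j=s'$.

We call $i$ *safe* if the following holds for each of its rigid writes: the first decisive item, if it exists, belongs to a variable that is not chosen and supplies no candidate of a marked cell.

Let $I'$ be the set of chosen safe variables $i\in I_1$ for which at least $\varphi^k|E_i|/4$ keys survive.

*Step 4: the size of $I'$.* Fix $i\in I_1$ and condition on $i$ being chosen.

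In each list, the first decisive item belongs to a chosen variable with probability at most $\alpha/(\alpha+(1-\alpha)/2)\le2\alpha$. Marks and candidates are independent of which item this is. So its variable supplies a candidate of a marked cell with probability at most $\alpha$. Therefore $i$ is unsafe with probability at most $3k\alpha=0.003$.

For an unexposed key $a$, let $B(a)$ be the set of cells for which $i$ has an entry with key $a$. These cells are full, and there are at most $k$ of them. Let $\xi_a=\varphi^{-|B(a)|}$ if all of them are marked, and $\xi_a=0$ otherwise. Put
$$Y=\frac1{|E_i|}\sum_{a\text{ unexposed}}\xi_a .$$
Then $\mathbb E Y\ge7/8$. The variables $\xi_a$ and $\xi_b$ are independent unless $B(a)$ and $B(b)$ intersect. For each $a$, this happens for at most a $k^2\delta$-fraction of the keys $b$. Since $\mathbb E[\xi_a\xi_b]\le\varphi^{-k}$, we get
$$\operatorname{Var}Y\le k^2\delta\varphi^{-k}=k^2\varphi^2\le10^{-6}.$$
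By Chebyshev's inequality, $\Pr[Y<1/2]\le0.001$.

Let $Z$ be the contribution to $Y$ of the keys that do not survive. Fix an unexposed $a$ and condition on all cells of $B(a)$ being marked. Let $c\in B(a)$, and let its candidate have variable $j$ and key $b$. If $c$ is not blocked, one of the following events occurs.

- We have $j=i$, or $j$ supplies the candidate of another cell of $B(a)$. This has probability at most $k^2\delta/\theta\le\alpha$.
- We have $j\neq i$ and $j$ is chosen. This has probability at most $\alpha$.
- The variable $j$ supplies the candidate of a marked cell outside $B(a)$. This has probability at most $\alpha$.
- Another cell has a candidate with key $b$. This has probability at most $\varphi k/\theta=\alpha$.

Condition 3 fails with probability at most $k\alpha$. Altogether $\mathbb EZ\le5k\alpha=1/200$, and so $\Pr[Z>1/4]\le0.02$.

Thus, with probability at least $1/2$, the variable $i$ is safe and $Y-Z\ge1/4$. Since $\xi_a\le\varphi^{-k}$, it then belongs to $I'$. Removing the conditioning gives
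$$\mathbb E|I'|\ge\frac N4\cdot\frac\alpha2=\frac N{8000k}.$$
We fix an outcome in which $I'$ is at least this large.

*Step 5: the new box.* The live variables are those of $I'$. For each blocked cell with candidate $(p,s,a)$, fix the variable of the candidate to $(a,s)$. By the definition of blocking, these variables are distinct, lie outside $I'$ and receive distinct keys.

Fix every other variable $j\in I\setminus I'$ to the side $s_j$ and an unused key. The key is taken from $E_j$ if $j\in I_0$, and from $D_j$ otherwise. This is possible because these sets have more than $n$ elements.

The new domain of $i\in I'$ consists of its surviving keys that are not used by a fixed variable. Since $k^2+3k\le2k^2-4$, its size is at least
$$\varphi^{k^2+3k}d/4-n\ \ge\ \varphi^{2k^2}d .$$

*Step 6: locality.* By condition 3, a processor owned by $i\in I'$ reads no cell owned by another variable of $I'$. Its new state therefore depends only on $x_i$. A processor without an owner in $I'$ has a constant action, so its new state depends on at most the owner of the cell it reads.

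Now consider a cell $c$. A scattered write of a variable in $I'$ goes to a blocked cell and comes after the head of that cell. The processor of the candidate has a different owner, and hence a strictly smaller number. It writes on every input of the new box. So scattered writes of live variables never win.

Let $p_0$ be the smallest processor without an owner in $I'$ that writes to $c$, with $p_0=\infty$ if there is none. We claim that at most one variable of $I'$ has a rigid write to $c$ by a processor below $p_0$.

Suppose that two variables $j\ne i$ have such writes, by processors $p'<p<p_0$ respectively. Since $j$ is chosen, the list for the write of $i$ has a decisive item. Since $i$ is safe, the variable of the first such item has been fixed to the side on which it performs this write. Hence $p_0<p$, a contradiction.

If there is one such variable $i$, condition 3 shows that the old content of $c$ depends on no other live variable. The new content then depends only on $x_i$. If there is none, the new content is constant or equals the old content. ∎

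### 3.2. Consequences for Queries and Operators

*Proof of Theorem 3.1.* Assume for a contradiction that $M\le n^{1+1/\Gamma}$. By adding idle processors and unused cells, we can assume $P=Ln$ and $M\ge n$.

Let $A=32000L$ and $N_\tau=n/A^{2^\tau-1}$. In step $\tau$ we apply Lemma 3.2 with $N=N_{\tau-1}$ and the integer
$$k_\tau=4P/N_{\tau-1}=A^{2^{\tau-1}}/8000 .$$
Indeed, $N_{\tau-1}/(8000k_\tau)=N_\tau$. The corresponding parameter $\varphi_\tau$ satisfies
$$1/\varphi_\tau\le\Gamma^2n^{1/\Gamma}\le n^{2/\Gamma},$$
because $\Gamma^{2\Gamma}\le2^{\Gamma^2}\le n$. Furthermore, $\sum_{\tau\le t}2k_\tau^2\le\Gamma/4$. The product of all factors $\varphi_\tau^{2k_\tau^2}$ is therefore at least $n^{-1/2}$. Starting from $d=n^2$, the hypothesis of the lemma holds in every step.

We obtain a $t$-local box with at least $n/\Gamma>\sqrt n+1$ live variables and domains of size at least $n^{3/2}$. As $|U|=n^2$, there are two live variables $i\neq j$ that do not own the output cell and whose domains share a key $a$.

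Set $x_i=(a,0)$ and give all other live variables distinct keys different from $a$. This is a valid input with $R\cap S=\emptyset$. Changing $x_j$ to $(a,1)$ gives a valid input with $R\cap S\ne\emptyset$, but the output does not change. ∎

The bound extends to all four operations of the semijoin algebra for which [KSS26] use superlinear space in the dictionary setting.

**Corollary 3.3.** *Consider one of the operations semijoin, difference and union on binary relations, or the projection of a ternary relation to two attributes, in the dictionary setting. For every deterministic constant-time Priority algorithm for it with linear work and output arrays of linear size, there is an $\varepsilon>0$ such that its space is not $O(n^{1+\varepsilon})$.*

*Proof.* The query $q_\cap$ can be answered by testing $R\ltimes S$ or $R\setminus(R\setminus S)$ for emptiness. This settles the first two operations.

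For union, suppose that the space is small enough for the construction above. Take the final box, $i$, $j$ and $a$ as there. Choose $a'\in D_i$, $b\in D_j$ and keys for the other live variables, all distinct and different from $a$.

The tuple $a$ is absent from the output for $(x_i,x_j)=((a',0),(b,1))$. If only $x_i$ is changed to $(a,0)$, it appears in an output cell, which must be owned by $i$. If only $x_j$ is changed to $(a,1)$, it appears in a cell owned by $j$. After both changes it appears twice, a contradiction.

Finally, a union can be computed by tagging the tuples of $R$ and $S$ differently and projecting the tag away. ∎

Since Theorem 3.1 allows $t$ to grow with $n$, it also gives a time bound.

**Corollary 3.4.** *A deterministic Priority PRAM with $O(n)$ processors and at most $n2^{\sqrt{\log n}}$ cells needs at least $\log\log\log n-O(1)$ steps to evaluate $q_\cap$ in the dictionary setting.*

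*Proof.* If $\Gamma^2\le\log n$, Theorem 3.1 gives $M>n^{1+1/\Gamma}\ge n2^{\sqrt{\log n}}$. Hence $(32000L)^{2^{t+1}}>\log n$. ∎

## 4. The Work of Duplicate Elimination on Common PRAMs

In this section, we allow any polynomial amount of space but restrict the write rule. The input is a sequence $y\in U^n$, stored as the relation $\{(y_i,i):i\in[n]\}$. Every sequence is valid. We consider two tasks.

- **Key test.** Here $U=[2n]$. The task is to decide whether the first attribute is a key, that is, whether the $y_i$ are distinct.
- **Projection.** Here $U=[n]^2$, so the relation is ternary. The task is to output the set $\{y_1,\dots,y_n\}$ without duplicates.

On an Arbitrary PRAM, both tasks take constant time and linear work [KSS26, Lemma 4.6 and Proposition 5.3]. For comparison, we first recall the upper bound for Common PRAMs.

**Proposition 4.1** (implied by [CDHR88])**.** *A Common PRAM solves both tasks in constant time with work $O(n\log n)$ and polynomial space.*

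*Proof.* View the positions as the leaves of a balanced binary tree. For each ancestor $v$ of leaf $i$, including $i$ itself, a processor sets the flag $(y_i,v)$. Position $i$ repeats an earlier value if and only if some such $v$ has a left sibling $u$ whose flag $(y_i,u)$ is set. ∎

**Theorem 4.2.** *For every $\gamma\ge3$ there is a constant $C$ such that the following holds for all large $n$ and all integers $L,t\ge1$. Consider a deterministic Common PRAM with at most $Ln$ processors and at most $n^\gamma$ cells of at most $\gamma\log n$ bits. If it solves the key test, or the projection task with an output array of at most $Ln$ entries, in $t$ steps, then*
$$L\ \ge\ \frac{\log n}{C^{\,t}\log\log n}.$$

For $L>\log n$ or $t>\log\log n$ the inequality holds with any $C\ge2$. For the rest of the section we therefore assume $L\le\log n$, $t=O(\log\log n)$ and $P=Ln$. Constants in the $O$-notation depend only on $\gamma$.

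Fix an injective sequence $x\in U^n$. A *move* is a pair $g=(i,a)$ of a position $i$ and a value $a\in U$ that does not occur in $x$. The input $x^g$ results from replacing $x_i$ by $a$. For moves $g,h$ at different positions, $x^{g,h}$ results from applying both. Our aim is to find moves whose effects on the computation do not interfere, even if they insert the same value.

### 4.1. Choosing the Base Input

A single move may affect polylogarithmically many processors, which is too many for the sunflower lemma. The next lemma shows that almost all writes are nevertheless won by processors from short lists that do not depend on the move.

**Lemma 4.3.** *Let $k=t\,2^{t+5}L$. There are an injective $x$, numbers $\Delta,\Lambda\le(\log n)^{O(t2^t)}$ and, for each pair $(c,\tau)$, a set of at most $\Lambda$ processors, called its* guards*, such that at least half of all moves $g$ have the following properties.*

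*(a) At most $\Delta$ processors end in different states on $x$ and on $x^g$.*

*(b) On $x^g$, at most $k$ pairs $(c,\tau)$ have a winner that is not one of their guards.*

We call such moves *tame*, and we call the pairs in (b) the *tokens* of $g$.

*Proof.* We first show that a uniformly random injective $x$ has two properties with positive probability.

*Low influence.* By a *quantity* we mean the final state of a processor, or the state in which the winner at some $(c,\tau)$ performs its write, with a special value if there is no winner. We claim that, for some $\kappa=(\log n)^{O(t)}$ with $\kappa\ge2$, the following holds with probability at least $1-n^{-2}$:
$$\text{each quantity is changed by at most a }\kappa/n\text{-fraction of the moves.}\tag{2}$$

To generate $x$, draw $2n$ distinct values $u_i^0,u_i^1$ and a string $z\in\{0,1\}^n$ uniformly, and set $x_i=u_i^{z_i}$. A state has $O(t\log n)$ bits, so every Boolean function of a state and a word has a depth-two circuit of size $n^{O(t)}$. Reading a cell and selecting a winner take constant depth and polynomial size, as in [SV84]. Hence, for fixed $u$, each bit of each quantity has a circuit in $z$ of depth $O(t)$ and size $n^{O(t)}$.

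There are $n^{O(1)}$ such bits. Apply Proposition 2.1 with $r$ a large enough multiple of $t\log n$. It shows that, except with probability $n^{-3}$, each quantity is changed by fewer than $\kappa/2$ of the $n$ bit flips of $z$.

Conditioned on $x$, flipping $z_i$ is a uniformly random move at position $i$. If $x$ violates (2), then some quantity is changed by more than $\kappa$ flips in expectation. As there are only $n$ flips, it is changed by at least $\kappa/2$ of them with conditional probability at least $\kappa/(2n)\ge1/n$. The claim follows.

*Few carriers.* In a run, we assign to each processor and cell a set of positions, its *provenance*.

- Initially, a cell storing (a component of) $y_i$ has provenance $\{i\}$. All other provenances are empty.
- A reading processor adds the provenance of the cell to its own.
- A cell that is written takes the provenance of its winner.

After step $\tau$, each provenance has at most $2^\tau$ elements. A *carrier* of $g=(i,a)$ is a processor whose final provenance on $x^g$ contains $i$.

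For random $x$ and $g$, the sequence $x^g$ is uniformly distributed among the injective sequences and is independent of $i$. The expected number of carriers is therefore at most $2^tP/n=2^tL$.

By Markov's inequality, we can fix an $x$ that satisfies (2) and for which moves have at most $2^{t+1}L$ carriers on average. Then at most $1/16$ of the moves have more than $2^{t+5}L$ carriers. By (2), at most $1/16$ of the moves violate (a) for $\Delta=16L\kappa$.

*The guards.* We define sets $\mathcal S_\tau$ of states inductively. The set $\mathcal S_0$ consists of the initial states. Put
$$\rho_\tau=\frac{1}{16t\,|\mathcal S_{\tau-1}|}.$$
A state is *frequent* at $(c,\tau)$ if it is the state of the winner there for at least a $\rho_\tau$-fraction of the moves. The guards of $(c,\tau)$ are the processors of its frequent states.

The set $\mathcal S_\tau$ contains the successor of each writing state in $\mathcal S_{\tau-1}$. For each state in $\mathcal S_{\tau-1}$ that reads a cell $c$, it contains the successors for the following values:

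- the initial content of $c$ on $x$;
- the values written by states that are frequent at $(c,\tau')$, for some $\tau'<\tau$.

Let $s_\tau=|\mathcal S_\tau|/n$. These numbers are non-decreasing, and $s_0=L$. By (2), the number of frequent states at $(c,\tau)$ is at most
$$1+\frac{\kappa}{n\rho_\tau}\le17t\kappa\,s_{\tau-1}.$$
Consequently $s_\tau\le17t^2\kappa\,s_{\tau-1}^2$. By induction, each pair has at most $\Lambda=(17t^2\kappa L)^{2^t}$ guards.

Call a move $g$ *exceptional* if, on $x^g$, some state of some $\mathcal S_{\tau-1}$ wins at a pair $(c,\tau)$ where it is not frequent. A state determines the cell to which it writes. So the fraction of exceptional moves is at most $\sum_\tau|\mathcal S_{\tau-1}|\rho_\tau=1/16$.

Let $g=(i,a)$ be a move that is not exceptional. We show by induction on $\tau$ that, on $x^g$, each processor whose provenance after step $\tau$ avoids $i$ has a state in $\mathcal S_\tau$.

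Only reads need an argument. The provenance of the cell $c$ that is read avoids $i$. If $c$ has not been written, it holds its initial content on $x$. Otherwise, its content comes from the winner at some $(c,\tau')$ with $\tau'<\tau$, whose provenance avoided $i$ at that time. By induction this winner had a state in $\mathcal S_{\tau'-1}$, which is frequent because $g$ is not exceptional. In both cases the new state lies in $\mathcal S_\tau$.

It follows that every winner on $x^g$ that is not a guard is a carrier. Each carrier writes at most $t$ times. Hence at least $13/16$ of the moves satisfy both (a) and (b). ∎

### 4.2. Combining Moves

Let $\mathcal F$ be a set of at least three moves at pairwise distinct positions. Its *runs* are the runs on $x^g$ and on $x^{g,h}$, for distinct $g,h\in\mathcal F$.

We say that $\mathcal F$ is *$\tau$-separated* if each processor and each cell has a *reference value* and at most one *owner* in $\mathcal F$, such that its state or content after step $\tau$ is

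- the reference value, in all runs that do not contain the owner;
- one and the same other value, in all runs that contain the owner.

If there is no owner, it has the reference value in all runs. Every $\mathcal F$ is $0$-separated, and subsets of size at least three inherit the property.

**Lemma 4.4.** *There is a constant $C_0$ such that every set of more than $2^{C_0^tL\log\log n}$ tame moves at distinct positions contains a $t$-separated set of three moves.*

*Proof.* Let $f=\lceil4\Delta(\Lambda+3)\rceil$ and $m=3(2f+1)^t$. Pad the token set of each move with private elements to size exactly $k+1$. We have
$$\log\big((k+1)!\,m^{k+1}\big)=O(t^34^tL\log\log n).$$
For suitable $C_0$, Proposition 2.2 thus yields $m$ moves whose token sets form a sunflower. Each token then lies in the kernel or belongs to only one of these moves.

It suffices to show that a $(\tau-1)$-separated subset $\mathcal F$ of these moves, of size at least $3(2f+1)$, has a $\tau$-separated subset of size at least $|\mathcal F|/(2f+1)$. Below, owners and reference values refer to step $\tau-1$.

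A processor owned by $g$ has different states on $x^g$ and $x^h$, for any fixed $h\ne g$ in $\mathcal F$. One of them differs from its state on $x$. So $g$ owns at most $2\Delta$ processors.

We say that $g$ *touches* a cell if one of these processors accesses it in step $\tau$, either on $x^g$ or in its reference state. Each move touches at most $4\Delta$ cells. For a cell $c$, let $p(c)$ be the smallest processor that writes to $c$ in its reference state, if there is one.

Draw an arc from $g$ to $h\ne g$ if $g$ touches a cell $c$ such that

- $h$ owns $c$, $p(c)$ or a guard of $(c,\tau)$; or
- $(c,\tau)$ is a token of $h$ outside the kernel.

The out-degree is at most $f$. Let $\mathcal F'$ be an independent set of size at least $|\mathcal F|/(2f+1)$. From now on, we only consider moves, owners and runs of $\mathcal F'$. We have to show that, after step $\tau$, each processor and each cell is determined by whether the run contains one particular move.

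*Processors.* If a processor is owned by $g$, then any cell it reads is touched by $g$, and so no other move owns that cell. Its new state is determined by whether the run contains $g$. A processor without an owner performs the same operation in all runs. Its new state is constant or is determined by the cell it reads.

*Cells.* For a cell $c$ we distinguish three cases.

1. *No move touches $c$.* The same processors write the same values to $c$ in all runs. So the new content is constant, or it equals the old content in all runs.

2. *Exactly one move $g$ touches $c$.* No other move owns $c$, and every writer is owned by $g$ or has no owner. So the new content is determined by whether the run contains $g$.

3. *At least two moves touch $c$.* Every move differs from one of these two. By independence, no move owns $c$, $p(c)$ or a guard of $(c,\tau)$, and no move has $(c,\tau)$ as a token outside the kernel. We show that the new content is constant.

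   If $p(c)$ exists, it writes the same value in all runs. By the Common rule, this value is the new content.

   Otherwise, every writer in a run is owned by a move $g$ of that run, and it writes the same value in all runs containing $g$. In particular, no writer is a guard. Hence $c$ is written on $x^g$ if and only if $(c,\tau)$ is a token of $g$.

   If $(c,\tau)$ is not in the kernel, then $c$ is written in no run and keeps its reference value. If it is in the kernel, then each move $g$ owns a processor that writes some value $v_g$ to $c$. On the valid input $x^{g,h}$, both $v_g$ and $v_h$ are written. The Common rule forces $v_g=v_h$, so the same value is written in all runs. ∎

### 4.3. The Lower Bound

*Proof of Theorem 4.2.* The steps that create the output cells only affect the constant $C$. Let $Q=n^{1/4}$. If the theorem fails for $C=4C_0$, then Lemma 4.4 applies to every set of more than $Q$ tame moves at distinct positions.

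*Key test.* Since half of all moves are tame, some value $a$ is inserted by at least $n/2$ tame moves. Three of them form a $t$-separated set. Two of these, $g$ and $h$, do not own the output cell. The machine therefore gives the same answer on $x^g$ and $x^{g,h}$. But $x^g$ is injective, and $x^{g,h}$ contains $a$ twice.

*Projection.* For a tame move $g=(i,a)$, let $o(g)$ be the unique output cell that holds $a$ on $x^g$.

First, for each value $a$, the tame moves inserting $a$ have at most $Q$ different cells $o(g)$. Otherwise, there is a $t$-separated set $\{g_1,g_2,g_3\}$ of such moves with different cells. The cell $o(g_1)$ holds $a$ on $x^{g_1}$, but not on $x^{g_2}$ or $x^{g_3}$. So it is owned by $g_1$. Likewise, $o(g_2)$ is owned by $g_2$. The output on $x^{g_1,g_2}$ then contains $a$ twice.

Second, fix an output cell $o$ and view the tame moves with $o(g)=o$ as edges between positions and values. This graph has no matching with more than $Q$ edges. Otherwise, three moves of a $t$-separated set would give $o$ three different contents. Hence a maximal matching provides at most $Q$ values and at most $Q$ positions that together cover all edges.

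We now count the tame moves. At most $Ln\cdot Q\cdot n$ of them are covered by a value in the graph of their output cell. By the first observation, at most $n^2Q$ pairs $(a,o(g))$ occur, and each accounts for at most $Q$ moves covered by a position. So there are at most
$$LQn^2+Q^2n^2=O(n^{5/2})$$
tame moves. But Lemma 4.3 provides at least $n(n^2-n)/2$ of them, a contradiction. ∎

**Corollary 4.5.** *Consider the key test, or the projection task with an output array of size $O(n)$, on a deterministic Common PRAM with logarithmic word size and polynomial space.*

*(a) Constant time requires work $\Omega(n\log n/\log\log n)$.*

*(b) With $O(n)$ processors, the running time is $\Omega(\log\log n)$.*

In particular, the linear work bound of [KSS26, Theorem 6.2] fails on Common PRAMs for a query that consists of a single projection.

## 5. Conclusion

For deterministic machines, the work-optimal evaluation of the semijoin algebra in [KSS26] is essentially best possible in two further respects. Its space bound cannot be lowered to $n^{1+o(1)}$, even with Priority writes. And moving to the Common rule costs a factor $(\log n)^{1-o(1)}$ in work, whatever polynomial amount of space is available.

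Several gaps remain. Theorem 3.1 says nothing about algorithms with work $n\log n$, so it is open whether that much work allows almost linear space in constant time. For $O(n)$ processors and $t$ steps, the best space exponent $\varepsilon$ lies between $2^{-2^{O(t)}}$ and $O(1/t)$. For Common PRAMs, we do not know whether the factor $\log\log n$ can be removed, or whether Boppana's full trade-off holds for domains of linear size.
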